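# Controllability maximization on undirected stable positive networks: a logarithmic approximation threshold under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato and Takeda proposed choosing a sparse, box-constrained input matrix to maximize the trace of the controllability Gramian. They proved that a projected gradient method converges to a stationary point. We determine how close to the optimum an efficient method can come for single-input networks whose state matrix is symmetric, Metzler, and negative semidefinite. Let $s$ of the $n$ nodes be actuated, and let $r=n/s$ be a large fixed integer. Assuming the Small-Set Expansion Hypothesis, approximation within a factor $\ln r-\frac12\ln\ln r-O(1)$ is NP-hard, even for consensus dynamics. Unconditionally, a randomized algorithm that runs in polynomial time for fixed $r$ attains $\ln r+O((\ln r)^{2/3})$. A cubic-time greedy method attains $18(1+\ln s)$ for every $s$. Under the same hypothesis, dropping any one of the three conditions on the state matrix raises the lower bound to $\Omega(r/\ln r)$.

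## I. Introduction

The effort needed to steer a network depends on where the input enters it. For the linear system
$$\dot x(t)=Ax(t)+Bu(t),\qquad A\in\mathbb R^{n\times n},\ B\in\mathbb R^{n\times m},\tag{1}$$
a common measure of the quality of $B$ is the trace of the controllability Gramian. We call $A$ **diffusive** if it is symmetric, Metzler (nonnegative off the diagonal), and negative semidefinite. These are the undirected, positive, Lyapunov stable networks. They include consensus dynamics and the usual continuous-time model of a structural brain network [5].

The authors of [2] selected the columns of $B$ from a given list. The trace is then additive, and sorting solves the problem. Hardness is known for other design goals, such as controllability with few actuators [3], [4]. Sato and Takeda [1] removed the list and optimized the entries of $B$ under sparsity and box constraints. Their method converges to a stationary point at a locally linear rate, but they give no bound on the value of that point. They also leave the effect of network structure for future work.

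Related quadratic problems give only partial information. Ghoshal and Lee [6] showed that the best ratio for the densest $s$-subgraph problem is $\Theta(r/\ln r)$, where $r=n/s$, under the Small-Set Expansion Hypothesis (SSEH) of [9]. The same hypothesis excludes constant ratios for sparse principal component analysis [7]. The authors of [8] obtained a ratio of order $r^2$ for quadratic forms arising in opinion dynamics. The closest results concern small sets in graphs. Raghavendra, Steurer, and Tetali [10] approximated the spectral profile within $O(\ln r)$, allowing a constant-factor violation of the size bound. Raghavendra, Steurer, and Tulsiani [11] matched the resulting bound for expansion up to a constant factor. These two results concern a single step of a random walk, whereas the Gramian sums over all time scales, and they do not identify a leading constant.

In this work, we find the best possible ratio for the problems of [1] on diffusive networks, including its leading constant. The contributions, all stated for $m=1$, are as follows.

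- Under SSEH, the ratio $\ln r-\frac12\ln\ln r-O(1)$ is NP-hard to achieve for every large fixed integer $r$ (Theorem 1).
- For large $r$, the ratio $\ln r+O((\ln r)^{2/3})$ is achievable in expectation, with no violation of the sparsity bound, in time $2^{O(r^7)}$ times a polynomial (Theorem 2). A greedy method achieves $18(1+\ln s)$ in $O(n^3)$ operations (Theorem 3).
- Under SSEH, the ratio is $\Omega(r/\ln r)$ for large fixed $r$ if the network may be unstable, directed, or signed (Theorem 4).

Our reduction is a continuous-time version of the one in [11], which builds on [9]. Gaussian threshold rounding appears in [10], and enumeration over a low-dimensional subspace in [15]. The greedy method combines level-set sweeps [17] with the accumulation of dense pieces [16]. The main new tool is Lemma 4, which uses Kirszbraun's theorem to handle all time scales and all selection probabilities in one rounding step.

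Section II states the problems. Section III proves the lower bound, and Section IV gives the algorithms. Section V treats other network structures, and Section VI concludes.

*Notation:* We write $\ge$ for the entrywise order and $\succeq$ for the semidefinite order. The vector $\mathbf 1_S$ is the indicator of $S$, and $\mathbf 1$ is the all-ones vector. For $v\ne0$, we put $\bar v=v/\|v\|$. The standard normal density and upper tail are $\varphi$ and $Q$. For standard normal $X,Y$ with correlation $e^{-t}$, we put $\Gamma(t,p)=\Pr[Q(X)\le p,\ Q(Y)\le p]$.

## II. Problem settings

For $m=1$ and a horizon $T>0$, the trace of the controllability Gramian of (1) is
$$B^\top GB,\qquad G:=\int_0^Te^{A^\top t}e^{At}\,dt .$$
The two problems of [1] take the following form, with rational input data.

> **Problem 1:** Given $A$, $T$, and $s$, maximize $B^\top GB$ over $B\in[-1,1]^n$ with at most $s$ nonzero entries.

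> **Problem 2:** Given a Metzler $A$, $T$, and $s$, maximize $B^\top GB$ over $B\in[0,1]^n$ with at most $s$ nonzero entries.

We denote the optimal value by $\mathrm{OPT}$. A method has ratio $\alpha$ if its expected value is at least $\mathrm{OPT}/\alpha$. Put $r=n/s$, $\delta=1/r$, and $\mathcal P_s=\{x\in[0,1]^n:\sum_i x_i\le s\}$.

**Lemma 1.** *Let $K\succeq0$, $K\ge0$, and $x\in\mathcal P_s$. If $B$ indicates the $s$ largest entries of $Kx$, then $B^\top KB\ge x^\top Kx$.*

*Proof.* We have $x^\top Kx\le B^\top Kx\le(B^\top KB)^{1/2}(x^\top Kx)^{1/2}$. ∎

If $A$ is Metzler, then $G\ge0$. Both problems then have the value $\max_{x\in\mathcal P_s}x^\top Gx$, attained at a 0–1 vector, and we need not distinguish them.

**Remark 1.** Stationarity gives no approximation guarantee. If $A$ is diagonal, the indicator of any $s$ nodes is a fixed point of the method of [1]. Its value tends to zero as the decay rates of those nodes grow, while $\mathrm{OPT}$ need not. On the other hand, that method never decreases the value of a feasible point. It therefore inherits the guarantees of Section IV when started from the points computed there.

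We use the following hypothesis [9], [11]. Here $M$ is the random-walk matrix of a regular graph on a vertex set $V$, and the inner product uses the uniform probability measure.

**SSEH.** *For every $\eta>0$ there is $\mu>0$ such that it is NP-hard to distinguish the following cases.*

- *Yes: some $S$ with $|S|=\mu|V|$ has $\langle\mathbf 1_S,M\mathbf 1_S\rangle\ge(1-\eta)\mu$.*
- *No: every $S$ with $|S|=\mu|V|$ has $\langle\mathbf 1_S,M\mathbf 1_S\rangle\le\eta\mu$.*

We may assume $\mu|V|\ge2$. We may also assume $\mu\le2\eta$, because a random $S$ has expected value at least $\mu^2/2$.

## III. Lower bound for diffusive networks

**Theorem 1.** *Assume SSEH. There is an absolute constant $C_0$ such that, for every sufficiently large integer $r$, approximating $\mathrm{OPT}$ within*
$$\ln r-\tfrac12\ln\ln r-C_0$$
*is NP-hard on instances with $n/s=r$ in which $-A$ is a weighted graph Laplacian.*

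In this section, means, inner products, and norms of functions use uniform probability measures.

### A. A network of moving particles

We first pass from one step of the walk to continuous time.

**Lemma 2.** *In the No case of SSEH, every $u:V\to[0,1]$ with $\mathbb Eu\le\mu$ satisfies $\|e^{-t(I-M)}u\|^2\le\mu(e^{-2t}+3\eta)$ for all $t\ge0$.*

*Proof.* Put $k_0=\mu|V|$. A set $S$ of any size $k$ satisfies
$$\langle\mathbf 1_S,M\mathbf 1_S\rangle\le\eta\mu\Big(1+\frac{k(k-1)}{k_0(k_0-1)}\Big).$$
This follows by monotonicity if $k\le k_0$, and by averaging over $k_0$-subsets otherwise. Put each vertex $a$ in $S$ independently with probability $u(a)$. Then $\mathbb E[k(k-1)]\le k_0^2$, and the expected left side is at least $\langle u,Mu\rangle$. Hence $\langle u,Mu\rangle\le3\eta\mu$.

The same bound applies to $u_t=e^{-t(I-M)}u$. Thus $\frac{d}{dt}\|u_t\|^2\le-2\|u_t\|^2+6\eta\mu$, and $\|u_0\|^2\le\mu$. ∎

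We also need the Majority Is Stablest theorem [12, Theorem 4.4]. For functions of $z\in[b]^R$, let $\mathsf Z_k$ average over $z_k$. Put $L^z=\sum_k(I-\mathsf Z_k)$ and $\mathrm{Inf}_k(g)=\|(I-\mathsf Z_k)g\|^2$. The theorem states that for all $b\ge2$ and $t,\gamma>0$ there is $\tau>0$, independent of $R$, such that every $g:[b]^R\to[0,1]$ satisfies
$$\max_k\mathrm{Inf}_k(g)\le\tau\ \Longrightarrow\ \langle g,e^{-tL^z}g\rangle\le\Gamma(t,\mathbb Eg)+\gamma.\tag{2}$$

**Lemma 3.** *Assume SSEH. Fix an integer $r\ge2$ and $\zeta>0$, and put $\delta=1/r$. For Laplacians $L$ of bounded norm and of order $n$ divisible by $r$, it is NP-hard to distinguish the following cases.*

- *Yes: some $x\in\{0,1\}^n$ with $\mathbb Ex\le\delta$ has $\langle x,e^{-tL}x\rangle\ge\delta(1-\delta)e^{-(1+\delta)t}$ for all $t\ge0$.*
- *No: every $x\in[0,1]^n$ with $\mathbb Ex\le\delta$ has $\langle x,e^{-tL}x\rangle\le\Gamma(t,\delta)+\zeta$ for all $t\ge0$.*

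*Proof.* The function $\langle x,e^{-tL}x\rangle$ is nonincreasing in $t$ and at most $\delta=\Gamma(0,\delta)$. Also, $\Gamma(\cdot,\delta)$ is continuous on $[0,\infty]$. In the No case it therefore suffices to prove, for a sufficiently small constant $\gamma\in(0,1)$, that
$$\langle x,e^{-(t+4\gamma)L}x\rangle\le\Gamma(t,\delta)+5\gamma\qquad\text{for }t\in\{\gamma,2\gamma,\dots,\lceil\gamma^{-2}\rceil\gamma\}.\tag{3}$$

*Parameters.* Let $b\ge\gamma^{-2}$ be a multiple of $2r$. Choose $\tau$ so that (2) holds for every $t$ in (3), and put $D=1/(\gamma(1-e^{-\gamma}))>1$. Choose a large integer $\kappa$, and then a small $\eta$, so that
$$e^{-4\gamma\kappa}\le\gamma,\qquad bD^2(e^{-2\gamma\kappa}+3\eta)\le\gamma\tau^2,\qquad\kappa\eta\le\delta,\qquad\eta\le\delta^2/4 .$$
Take $\mu$ and $(V,M)$ from SSEH, and put $R=\lfloor\delta b/\mu\rfloor$. Then $1/\mu\le R\le b/\mu$ and $\mu\le\delta^2/2$.

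*Construction.* The nodes are the pairs $(a,z)\in V^R\times[b]^R$. We say that slot $k$ holds a particle at $a_k$ if $z_k=1$. Let $\mathsf A_k$ average over $a_k$, and let $M_k$ apply $M$ to $a_k$. Let $\Pi$ be conditional expectation given the multiset $\{a_k:z_k=1\}$ of particle positions. Define
$$L^a=\sum_k(I-\mathsf A_k),\qquad L^{az}=\sum_k(I-\mathsf A_k\mathsf Z_k),\qquad L^M=\sum_k(I-M_k),$$
$$L=L^{az}+\kappa L^M+\kappa(I-\Pi).$$
Thus particles are born and die at a moderate rate, and they move quickly on $V$. The matrix $L$ is a Laplacian of bounded norm and polynomial size. All the operators $\mathsf A_k,\mathsf Z_k,M_k$ commute. The symmetric operators $L^{az}$ and $L^M$ preserve functions of the multiset, so they commute with $\Pi$.

*Yes case.* Let $x$ indicate that some particle lies in the set $S$. Then $\Pi x=x$, and
$$\mathbb Ex=1-(1-\mu/b)^R\in[\delta-\delta^2,\delta].$$
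A move in slot $k$ can change $x$ from 1 to 0 only if that slot holds the only particle in $S$. These events are disjoint for different $k$. Given such an event, a step of $M_k$ leaves $S$ with probability at most $\eta$. Hence
$$\langle x,Lx\rangle\le(1+\kappa\eta)\mathbb Ex\le(1+\delta)\|x\|^2 .$$
Jensen's inequality for the spectral measure of $x$ gives the claim.

*No case.* Put $f=\Pi x$ and $g=e^{-\gamma(L^z+L^a+\kappa L^M)}f$, and write $g_a=g(a,\cdot)$. Both $f$ and $g$ take values in $[0,1]$ and have mean at most $\delta$. Since $L^{az}\succeq L^z$ and $L^{az}\succeq L^a$, commutativity gives
$$\langle x,e^{-(t+4\gamma)L}x\rangle\le\mathbb E_a\langle g_a,e^{-tL^z}g_a\rangle+e^{-4\gamma\kappa}.\tag{4}$$
We bound the means and the influences of the functions $g_a$.

For the means, let $f(\cdot,z)=\sum_{U\subseteq[R]}f_U(\cdot,z)$ be the orthogonal Hoeffding decomposition in $a$. The term $f_U(\cdot,z)$ vanishes unless $z_k=1$ for all $k\in U$. For $U\ne\emptyset$, Cauchy–Schwarz therefore gives $\|\mathbb E_zf_U\|^2\le b^{-1}\mathbb E_z\|f_U\|^2$. Summing over $U$ yields $\mathrm{Var}_a(\mathbb E_zf)\le1/b$.

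The same variance bound holds for $\mathbb E_zg=e^{-\gamma(L^a+\kappa L^M)}\mathbb E_zf$. Since $\Gamma(t,\cdot)$ is increasing and 2-Lipschitz,
$$\mathbb E_a\Gamma(t,\mathbb Eg_a)\le\Gamma(t,\delta)+2\gamma.\tag{5}$$

For the influences, put $J_k(a)=\mathrm{Inf}_k(e^{-\gamma L^z}f(a,\cdot))\in[0,1]$. Then
$$\sum_kJ_k(a)\le\sup_{\ell\ge0}\ell e^{-2\gamma\ell}\le1/\gamma.$$
The operator $\mathsf A_ke^{-\gamma L^a}$ averages over a random set $U$ of coordinates. This set contains $k$, and it contains each other index independently with probability $p=1-e^{-\gamma}$. The function $f$ is invariant under permutations of the slots, so averaging $J_k$ over $a_U$ gives at most $1/(\gamma|U|)$. Because $\mathbb E[1/|U|]\le1/(pR)$, we obtain the pointwise bound
$$\mathsf A_ke^{-\gamma L^a}J_k\le D/R\le D\mu .$$

Let $j_k$ be obtained from $e^{-\gamma L^a}J_k$ by applying $e^{-\gamma\kappa(I-M_l)}$ for all $l\ne k$. Then $0\le j_k\le1$ and $\mathsf A_kj_k\le D\mu$. By convexity of influence,
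$$\mathrm{Inf}_k(g_a)\le\big(e^{-\gamma\kappa(I-M_k)}j_k\big)(a).$$
Apply Lemma 2 to $j_k/D$ as a function of $a_k$, and then use Markov's inequality. This gives
$$\Pr_a\big[\max_k\mathrm{Inf}_k(g_a)>\tau\big]\le R\mu D^2(e^{-2\gamma\kappa}+3\eta)/\tau^2\le\gamma.\tag{6}$$
Combining (2), (4), (5), and (6) proves (3). ∎

### B. Proof of Theorem 1

Let $\theta=Q^{-1}(\delta)$. The standard estimate $\delta=\varphi(\theta)\theta^{-1}(1+O(\theta^{-2}))$ gives
$$\theta^2/2=\ln r-\tfrac12\ln\ln r+O(1).$$
The derivative of a Gaussian orthant probability with respect to the correlation is the bivariate density. Hence
$$\Gamma(t,\delta)=\delta^2+\int_0^{e^{-t}}\frac{e^{-\theta^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,d\rho.\tag{7}$$
Integrating in $t$ and substituting $\rho=(1-v^2)/(1+v^2)$ gives
$$\int_0^\infty(\Gamma(t,\delta)-\delta^2)\,dt=\frac{e^{-\theta^2/2}}{\pi}\int_0^1\frac{e^{-\theta^2v^2/2}}{1+v^2}\ln\frac{1+v^2}{1-v^2}\,dv=\frac{2\delta}{\theta^2}\big(1+O(\theta^{-2})\big).$$
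For the last equality, the factor multiplying $e^{-\theta^2v^2/2}$ is integrable on $[0,1]$ and equals $2v^2+O(v^4)$ near zero.

Apply Lemma 3 with $\zeta=\delta^2$. Put $A=-L/2$, $T=\lceil\ln r\rceil$, and $s=n/r$, so that $G=\int_0^Te^{-tL}dt$. In the Yes case, $\mathrm{OPT}/n\ge\delta(1-O(\delta))$. In the No case,
$$\mathrm{OPT}/n\le2T\delta^2+2\delta\theta^{-2}(1+O(\theta^{-2})).$$
The quotient of these bounds is $\theta^2/2-O(1)$. ∎

## IV. Algorithms for diffusive networks

**Theorem 2.** *For diffusive $A$, any $T>0$, and all sufficiently large $r=n/s$, Algorithm 1 below has ratio $\ln r+O((\ln r)^{2/3})$. Its running time is $2^{O(r^7)}$ times a polynomial in the input size.*

As is customary, we count semidefinite programming, eigendecomposition, and Gaussian sampling as polynomial-time operations, and we suppress their numerical errors.

For $0<\varepsilon\le1$, define
$$P_\varepsilon=\frac\varepsilon TI-2A,\qquad G_\varepsilon=P_\varepsilon^{-1}=\int_0^\infty e^{-tP_\varepsilon}dt\ge0.$$
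For $y\ge0$ we have $\frac1{1+y}\le\frac{1-e^{-y}}y\le\frac{1+\varepsilon}{\varepsilon+y}$. Comparing eigenvalues therefore gives
$$\varepsilon G_\varepsilon\preceq G_1\preceq G_\varepsilon,\qquad G_1\preceq G\preceq(1+\varepsilon)G_\varepsilon.\tag{8}$$

Put $c=G_\varepsilon\mathbf 1$, whose entries are positive. For elements $v_1,\dots,v_n$ of a Hilbert space, write $\hat v_i=v_i/c_i$. Since $P_\varepsilon c=\mathbf 1$, expanding the products gives
$$\mathcal E(v,v'):=\sum_{i,j}(P_\varepsilon)_{ij}\langle v_i,v'_j\rangle=\sum_{i<j}2A_{ij}c_ic_j\langle\hat v_i-\hat v_j,\hat v'_i-\hat v'_j\rangle+\sum_ic_i\langle\hat v_i,\hat v'_i\rangle.\tag{9}$$
All coefficients on the right are nonnegative.

### A. Gaussian rounding

**Lemma 4.** *Let $v_1,\dots,v_n\in\mathbb R^d$, and let $J$ be a set of indices with $v_i\neq0$. For $i\in J$, let $u_i\in\mathbb R^d$ and $q_i\in[\varepsilon/r,1]$ satisfy $\langle u_i,u_j\rangle\le\min(q_i,q_j)$ for all $i,j\in J$. Draw a standard Gaussian $g\in\mathbb R^d$. Put $x_i=1$ if $i\in J$ and $Q(\langle g,\bar v_i\rangle)\le q_i$, and put $x_i=0$ otherwise. Then*
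$$\sum_{i\in J}\langle u_i,v_i\rangle\le\Big(\alpha\,\mathcal E(v,v)\,\mathbb E[x^\top G_1x]\Big)^{1/2},$$
*where*
$$\alpha=(2+\sqrt\lambda)^2+\frac4\varepsilon,\qquad\lambda=\frac{\ln(r/\varepsilon^2)}{1-\varepsilon/2}.$$

*Proof.* We construct a random test vector $y$ that correlates with $x$ and has small energy.

*Step 1: a Lipschitz map.* Put $q_0=\varepsilon^2/r$ and $\mathcal H=L^2(q_0,\infty)$. Define $a_i\in\mathcal H$ by $a_i(p)=(2-\varepsilon)^{-1/2}\min(1,q_i/p)$. If $q_i\le q_j$, then
$$\langle a_i,a_j\rangle\ge\|a_i\|^2=\frac{2q_i-q_0}{2-\varepsilon}\ge q_i\ge\langle u_i,u_j\rangle .$$
Extend each $u_i$ to a vector $\tilde u_i$ with $\|\tilde u_i\|=\|a_i\|$, using a new coordinate for each $i$. The map $t\tilde u_i\mapsto ta_i$, for $t\ge0$ and $i\in J$, is then well defined and 1-Lipschitz.

Kirszbraun's theorem [13] states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $\xi$ be such an extension. For $v\in\mathbb R^d$, expand $\|\xi(v)-ta_i\|^2\le\|v-t\tilde u_i\|^2$ and let $t\to\infty$. We obtain
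$$\langle a_i,\xi(v)\rangle\ge\langle u_i,v\rangle,\qquad\|\xi(v)\|\le\|v\|.\tag{10}$$

*Step 2: functions of a Gaussian variable.* For $\chi\in\mathcal H$, define
$$\psi_\chi(\tau)=(2-\varepsilon)^{-1/2}\int_{\max(Q(\tau),q_0)}^\infty\frac{\chi(p)}{p}\,dp .$$
If $Z$ is standard normal, then $Q(Z)$ is uniform on $(0,1)$, and
$$\mathbb E[\psi_\chi(Z)\mathbf 1_{Q(Z)\le q_i}]=\langle a_i,\chi\rangle,\qquad\mathbb E\psi_\chi(Z)^2\le4\|\chi\|^2,\qquad\mathbb E\psi_\chi'(Z)^2\le\lambda\|\chi\|^2.\tag{11}$$
The first relation is Fubini's theorem. The second is Hardy's inequality $\|\int_p^\infty\chi(q)\,dq/q\|_{L^2(0,\infty)}\le2\|\chi\|$ [14, Theorem 328].

For the third, $\psi_\chi'$ vanishes where $Q(\tau)<q_0$. Elsewhere it equals $(2-\varepsilon)^{-1/2}\chi(Q(\tau))\,\ell$, where $\ell=\varphi(\tau)/Q(\tau)=\mathbb E[Z\mid Z>\tau]$. Jensen's inequality gives $e^{\ell^2}\le\mathbb E[e^{\ell Z}\mid Z>\tau]\le e^{\ell^2/2}/Q(\tau)$. Thus $\ell^2\le2\ln(1/q_0)$, as required.

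*Step 3: the test vector.* Define the random variable $F(v)=\psi_{\xi(v)}(\langle g,\bar v\rangle)$, with $F(0)=0$. By (10) and (11), $\|F(v)\|_{L^2}\le2\|v\|$.

For unit vectors $e,e'$, the Hermite expansion and the inequality $1-\rho^k\le k(1-\rho)$ give
$$\mathbb E\big(\psi(\langle g,e\rangle)-\psi(\langle g,e'\rangle)\big)^2\le\|e-e'\|^2\,\mathbb E\psi'(Z)^2 .$$
If $0<\|v'\|\le\|v\|$, then $\|v'\|\,\|\bar v-\bar v'\|\le\|v-v'\|$. Hence
$$\|F(v)-F(v')\|_{L^2}\le2\|\xi(v)-\xi(v')\|+\sqrt\lambda\,\|v'\|\,\|\bar v-\bar v'\|\le(2+\sqrt\lambda)\|v-v'\|.$$

Put $y_i=c_iF(\hat v_i)$. By (9), $\mathbb E[y^\top P_\varepsilon y]\le(2+\sqrt\lambda)^2\mathcal E(v,v)$. Moreover, $P_\varepsilon\succeq(\varepsilon/T)I$ gives
$$T^{-1}\mathbb E\|y\|^2\le4T^{-1}\sum_i\|v_i\|^2\le(4/\varepsilon)\,\mathcal E(v,v).$$
Thus $\mathbb E[y^\top P_1y]\le\alpha\,\mathcal E(v,v)$. By (10) and (11), $\mathbb E[x_iy_i]\ge\langle u_i,v_i\rangle$ for $i\in J$. The claim now follows from $(\mathbb E[x^\top y])^2\le\mathbb E[x^\top G_1x]\,\mathbb E[y^\top P_1y]$. ∎

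### B. Attaining the threshold

Lemma 4 controls only the expected number of selected nodes. To make that number concentrate, we add a spectral constraint to the relaxation. The part of the objective that this constraint excludes has low rank and is handled by enumeration.

Fix a rational $\varepsilon\in[(\ln r)^{-1/3},2(\ln r)^{-1/3}]$, and put $\sigma=r^{-7}$.

**Algorithm 1.**

1. Let $N$ index the $s$ largest entries of $G_\varepsilon\mathbf 1$, and record the candidate $\mathbf 1_N$. Let $K$ be the principal submatrix of $G_\varepsilon$ on $N^c$.
2. With $\mathcal X=\{X\succeq0:X_{ij}\le X_{ii}\le1\text{ for all }i,j,\ \operatorname{tr}X\le s\}$, solve
$$\nu=\max\{\operatorname{tr}(KC):X\in\mathcal X,\ 0\preceq C\preceq X,\ C\preceq\sigma sI\}.$$
Let $Y,Z\succeq0$ be optimal multipliers for $C\preceq X$ and $C\preceq\sigma sI$.
3. Put $Y'=Y+\sigma(\operatorname{tr}Z)I$. Let $\Pi_+$ project onto the span of the eigenvectors of $I-K^{-1/2}Y'K^{-1/2}$ with positive eigenvalues. For each $e$ in a $\frac12$-net of the unit sphere of this space, record a 0–1 vector $B_e$ on $N^c$, with at most $s$ ones, that maximizes $e^\top K^{1/2}B_e$.
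4. Choose vectors $w_i$ and $w_i'$ ($i\in N^c$) in orthogonal subspaces, with Gram matrices $C$ and $X-C$. Put
$$u_i=w_i+w_i',\qquad q_i=\max(X_{ii},\varepsilon/r)\quad(i\in N^c),$$
$$v_i=\sum_{j\in N^c}(G_\varepsilon)_{ij}w_j\quad(1\le i\le n),\qquad J=\{i\in N^c:\|v_i\|\ge\varepsilon\nu/n\}.$$
Draw $x$ as in Lemma 4, and record the indicator of the $s$ largest entries of $G_1x$.
5. Return the candidate with the largest value of $B^\top G_1B$.

*Proof of Theorem 2.* Put $\Omega=\max_{x\in\mathcal P_s}x^\top G_\varepsilon x$. By (8), it suffices to show that the output satisfies
$$\mathbb E[B^\top G_1B]\ge(1-O(\varepsilon))\,\Omega/\ln r.$$

*Step 1: the enumeration.* Small multiples of $I$ give a strictly feasible pair $(X,C)$. Strong duality therefore yields
$$K\preceq Y+Z,\qquad\max_{X\in\mathcal X}\operatorname{tr}(YX)+\sigma s\operatorname{tr}Z=\nu .$$
The matrix $K-Y'\preceq Z-\sigma(\operatorname{tr}Z)I$ has at most $1/\sigma$ positive eigenvalues. By the law of inertia, $\Pi_+$ has rank at most $r^7$. The net can thus be constructed with $2^{O(r^7)}$ points, which proves the time bound.

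Let $B$ be a 0–1 vector on $N^c$ with at most $s$ ones. Then $BB^\top\in\mathcal X$ and $\|B\|^2\le s$, so $B^\top Y'B\le\nu$. Since $Y'\succeq0$, we have $I-K^{-1/2}Y'K^{-1/2}\preceq\Pi_+$. Hence
$$B^\top KB\le\nu+\|\Pi_+K^{1/2}B\|^2.$$
Unless the last term is zero, some net point $e$ satisfies
$$\|K^{1/2}B_e\|\ge e^\top K^{1/2}B_e\ge e^\top K^{1/2}B\ge\tfrac12\|\Pi_+K^{1/2}B\|.$$

Let $\omega$ be the largest $G_\varepsilon$-value among the candidates from lines 1 and 3. Split a 0–1 maximizer for $\Omega$ into its parts on $N$ and $N^c$. The triangle inequality and $G_\varepsilon\ge0$ give
$$\sqrt\Omega\le\sqrt\omega+\sqrt{\nu+4\omega}\le\sqrt\nu+3\sqrt\omega .$$
If $\omega\ge\varepsilon^2\Omega$, then by (8) some candidate has $G_1$-value at least $\varepsilon^3\Omega\ge\Omega/\ln r$, and we are done. We may therefore assume
$$\nu\ge(1-3\varepsilon)^2\Omega\ge\Omega/2.\tag{12}$$

*Step 2: the rounded value.* By construction, $\mathcal E(v,v)=\sum_{i\in N^c}\langle u_i,v_i\rangle=\nu$. Since $\|u_i\|\le1$, the indices outside $J$ contribute at most $\varepsilon\nu$ to the sum. Lemma 4 gives
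$$\mathbb E[x^\top G_1x]\ge(1-\varepsilon)^2\nu/\alpha,\qquad\alpha=(1+O(\varepsilon))\ln r.\tag{13}$$

*Step 3: the number of selected nodes.* We have $\mathbb E\sum_ix_i\le\sum_iq_i\le(1+\varepsilon)s$. Since $\mathbf 1/r\in\mathcal P_s$, each row sum of $K$ is at most $s^{-1}\mathbf 1_N^\top G_\varepsilon\mathbf 1\le r\Omega/s$. Thus $\|K\|\le r\Omega/s$.

The Gram matrix of $(v_i)_{i\in N^c}$ is $KCK$. By (12), the Gram matrix $\Theta$ of $(\bar v_i)_{i\in J}$ satisfies
$$\|\Theta\|\le\Big(\frac n{\varepsilon\nu}\Big)^2\Big(\frac{r\Omega}s\Big)^2\sigma s\le\frac{4s}{\varepsilon^2r^3}.$$
By the Schur product theorem, every entrywise power $\Theta^{\circ k}$ with $k\ge1$ has norm at most $\|\Theta\|$. Let $\beta_k\in\mathbb R^J$ collect the $k$th orthonormal Hermite coefficients of the threshold functions defining the $x_i$. Then
$$\mathrm{Var}\sum_ix_i=\sum_{k\ge1}\beta_k^\top\Theta^{\circ k}\beta_k\le\|\Theta\|\sum_i\mathrm{Var}\,x_i\le\frac{8s^2}{\varepsilon^2r^3}.$$

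By Chebyshev's inequality, $\sum_ix_i>(1+2\varepsilon)s$ has probability at most $8/(\varepsilon^4r^3)$. We always have $x^\top G_1x\le\mathbf 1^\top G_\varepsilon\mathbf 1\le r^2\Omega$, so this event contributes at most $8\Omega/(\varepsilon^4r)$ to the expectation in (13). Outside the event, $x/(1+2\varepsilon)\in\mathcal P_s$. By Lemma 1, the candidate from line 4 has expected $G_1$-value at least
$$(1+2\varepsilon)^{-2}\Big(\frac{(1-\varepsilon)^2\nu}{\alpha}-\frac{8\Omega}{\varepsilon^4r}\Big)\ge(1-O(\varepsilon))\frac{\Omega}{\ln r}.\qquad∎$$

### C. A greedy method

In this subsection, $\varepsilon=1$ and $c=G_1\mathbf 1$. Write $f(S)=\mathbf 1_S^\top G_1\mathbf 1_S$.

**Algorithm 2.** Start with $U=\emptyset$ and repeat the following steps.

1. Choose a node $i$ and a nonempty set $S\subseteq\{j\notin U:c_j\ge c_i\}$ with $|S|\le s$ to maximize $d=|S|\min_{j\in S}(G_1)_{ij}$.
2. If $|U|+|S|\ge s$, return the indicator of whichever of $U$ and $S$ has the larger value of $f$. Otherwise add $S$ to $U$.

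**Theorem 3.** *For diffusive $A$, any $T>0$, and any $s$, Algorithm 2 has ratio $18(1+\ln s)$ and uses $O(n^3)$ arithmetic operations.*

*Proof.* After $G_1$ is computed and its rows are sorted, each of the at most $s$ rounds costs $O(n^2)$.

We first show that each chosen set satisfies $f(S)\ge d|S|$. Put $\tau=d/|S|$, let $k$ be column $i$ of $G_1$, and define $y_j=\min(k_j,\tau c_j/c_i)$. Then $y\ge\tau\mathbf 1_S$, and $\hat y$ is the truncation of $\hat k$ at a constant level. Comparing terms in (9) gives
$$y^\top P_1y\le y^\top P_1k=y_i\le\tau .$$
By Cauchy–Schwarz, $(\tau|S|)^2\le(\mathbf 1_S^\top y)^2\le\tau f(S)$, as claimed.

The values of $d$ do not increase from round to round, and $f$ is superadditive on disjoint sets. With the final $d$, the returned value $\omega$ therefore satisfies $\omega\ge ds/2$.

Let $S^*$ maximize $f$ over $s$-element sets, and put $S'=S^*\setminus U$. Fix $i$. By the choice of $d$, the $\ell$th largest of the entries $(G_1)_{ij}$ with $j\in S'$ and $c_j\ge c_i$ is at most $d/\ell$. By symmetry of $G_1$,
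$$f(S')\le2sd(1+\ln s)\le4(1+\ln s)\,\omega .$$
Consequently, $\sqrt{f(S^*)}\le\sqrt{f(U)}+\sqrt{f(S')}\le3\sqrt{(1+\ln s)\omega}$. Finally, (8) gives $G_1\preceq G\preceq2G_1$. ∎

**Remark 2.** Stacking the columns of $B$ turns an instance with $m$ inputs into a single-input instance with state matrix $I_m\otimes A$. Theorems 2 and 3 therefore extend to any $m$, with $n$ replaced by $nm$.

## V. Dependence on the network structure

Each condition in the definition of a diffusive matrix is needed for a logarithmic ratio. The order of the following bound agrees with that for the densest subgraph problem [6].

**Theorem 4.** *Assume SSEH, and let $r$ be a sufficiently large integer. Approximating $\mathrm{OPT}$ within a factor $\Omega(r/\ln r)$ is NP-hard in each of the following cases.*

1. *Problem 2 with $n/s=r$ and $A$ symmetric and Metzler, but unstable.*
2. *Problem 2 with $n/s=2r$ and $A$ Metzler and Hurwitz, but not symmetric.*
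3. *Problem 1 with $n/s=r$ and $A$ symmetric and negative definite, but not necessarily Metzler.*

*Proof.* Take $L$ from Lemma 3 with $\zeta=\delta^2$, and let $s$ be its order divided by $r$. Put $t_0=\lceil\ln\ln r\rceil+1$ and $W=e^{-t_0L}\ge0$.

For $t\ge t_0-1$ we have $e^{-t}\le1/\ln r$. Since $\theta^2\le2\ln r$ and $e^{-\theta^2}=O(\theta^2\delta^2)$, formula (7) gives $\Gamma(t,\delta)=O(\delta^2)$. Thus, in the Yes case, some 0–1 vector $x\in\mathcal P_s$ has $x^\top e^{-tL}x=\Omega(s/\ln r)$ for all $t\le t_0$. In the No case, every $x\in\mathcal P_s$ has $x^\top e^{-tL}x=O(s/r)$ for all $t\ge t_0-1$.

1) Take $A=(rI-L)/2$ and $T=t_0$. Then $G=\int_0^{t_0}e^{rt}e^{-tL}dt$. At most a fraction $e^{-r}$ of the weight $e^{rt}dt$ lies in $[0,t_0-1]$, so the gap is preserved up to a constant factor.

2) Take $T=1$ and
$$A=\begin{pmatrix}-I&0\\ rW^{1/2}&-I\end{pmatrix},\qquad W^{1/2}=e^{-t_0L/2}\ge0.$$
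For a feasible $B=(x,x')$,
$$B^\top GB=\int_0^1e^{-2t}\big(\|x\|^2+\|x'+trW^{1/2}x\|^2\big)\,dt.$$
This is at most $2s+2r^2x^\top Wx$. When $x'=0$, it is at least a constant times $r^2x^\top Wx$. The optimal values in the two cases are therefore $\Omega(r^2s/\ln r)$ and $O(rs)$.

3) Take $A=-W^{-1}/2$ and $T=1$. Then $G=W(I-e^{-W^{-1}})$, and $W\preceq I$ gives $(1-e^{-1})W\preceq G\preceq W$. Signs in $B$ do not help, because $B^\top WB\le|B|^\top W|B|$.

In 2) and 3), the entries of $A$ may be rounded to $O(\log n)$ bits while preserving the stated properties. Since $\|L\|$ is bounded, this changes $G$ by $o(1)$ in norm. ∎

## VI. Conclusion

For single-input diffusive networks with a large fixed integer $r=n/s$, the stationarity guarantee of [1] can be strengthened to the approximation ratio $(1+o(1))\ln r$. Under SSEH, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves the leading constant. Under the same assumptions, allowing unstable, directed, or signed networks forces a ratio of at least order $r/\ln r$. It remains open whether the sharp ratio can be attained in time polynomial in $r$, and whether the lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone.
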